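# A Short Proof of the Sketching Guarantees for Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharan, Gopalan and Wieder proved that any matrix sketch with small covariance error approximately preserves two PCA based anomaly scores, either at every data point or on average. We derive all four of these guarantees from one perturbation inequality. Its proof takes half a page and uses no perturbation theorem other than Weyl's inequality. The resulting error is linear in the error of the sketch, where the original bounds have square and cube roots. This gives smaller sketches, and lets a variance calculation replace the matrix concentration theorem used for random projections.

## 1 Introduction

A data point can be unusual with respect to the top $k$ principal components in two ways. It may lie far from their span, which is measured by its *projection distance*. Or it may be extreme within that span, which is measured by its *rank-$k$ leverage score*. Computing these scores from the covariance matrix of $d$-dimensional data takes $d^2$ words of memory.

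Sharan, Gopalan and Wieder [1] showed that a much smaller sketch suffices. Their analysis compares operators that combine the singular values of the data with the singular vectors of the sketch. Individual singular vectors are unstable, so the proof groups the singular values into buckets, rounds them within each bucket, and applies a subspace perturbation theorem at every bucket boundary. It then sums by parts and optimizes the bucketing threshold. We show that all of these steps can be dropped.

### 1.1 Our Results

We reprove the main results of [1], Theorems 1 and 3 there, for the same algorithms and under the same assumptions. We also recover their versions for arbitrary sketches and the perturbation inequalities behind them. The space lower bound of [1] is a separate reduction from set disjointness, which we do not revisit.

**Pointwise guarantees with linear space.** A Frequent Directions sketch with $O(k\kappa_k/(\varepsilon\Delta))$ rows approximates both scores at every point. Here $\varepsilon$ is the accuracy, $\Delta$ is the spectral gap and $\kappa_k$ is a condition number. The size stated in [1] is quadratic in $k$.

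**Average-case guarantees with logarithmic space.** A 4-wise independent random projection to $O(k^2/(\varepsilon^2\Delta^2\delta))$ dimensions approximates both scores on average, with probability $1-\delta$. The size stated in [1] is cubic in $k$. We also give versions with logarithmic dependence on $1/\delta$.

**Technical contributions.** We keep each matrix paired with its own eigenvalues. The scores are then read off from the powers $-1$, $0$ and $1$ of a truncated Gram matrix. Between the two principal subspaces, the change in such a power is given by an exact identity, so only the gap at $k$ matters. We bound the *relative* change, by an argument that works in two norms at once. The operator norm gives the pointwise guarantees, and the trace norm gives the average-case ones.

**Outline.** Sections 2 and 3 give the definitions and theorems, and Section 4 discusses earlier work. Section 5 proves the perturbation inequality. Sections 6 and 7 deduce the theorems. Appendix A checks that our bounds imply those of [1] throughout their parameter ranges.

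## 2 Notation and Setup

Let $A\in\mathbb R^{n\times d}$, with $k<d\le n$, have rows $a_{(i)}$ and columns $a^{(s)}$, both viewed as column vectors. Write its SVD as $U\Sigma V^T$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The parts belonging to the top $k$ singular values are $U_k,\Sigma_k,V_k$, and $A_k=U_k\Sigma_kV_k^T$. Tildes mark the same objects for a sketch $\tilde A$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Put $\kappa_k=\sigma_1^2/\sigma_k^2$ and $\mathrm{sr}(A)=\|A\|_F^2/\sigma_1^2$. The rank-$k$ leverage score and projection distance of row $i$ are

$$
L^k(i)=\|\Sigma_k^{-1}V_k^Ta_{(i)}\|_2^2,\qquad T^k(i)=\|a_{(i)}\|_2^2-\|V_k^Ta_{(i)}\|_2^2 .
$$

**Assumptions.** We use the two assumptions of [1].

1. *Separation.* $A$ is $(k,\Delta)$-separated, meaning that $\sigma_k^2-\sigma_{k+1}^2\ge\Delta\sigma_1^2>0$.
2. *Approximate low rank.* $\|A_k\|_F^2\ge\|A\|_F^2/10$.

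The second assumption is used only to express sketch sizes in terms of $k$, through its consequence $\mathrm{sr}(A)\le 10k$.

**Setup.** The rows arrive in a stream, which is read twice. Space is counted in words and time in arithmetic operations. We may assume that the sketch size $\ell$ is at most $d$, since otherwise the exact computation meets the bounds below.

## 3 Guarantees for anomaly scores from sketches

A *row space approximation* with error $\mu$ is a matrix $\tilde A\in\mathbb R^{\ell\times d}$ with

$$
\|A^TA-\tilde A^T\tilde A\|\le\mu\sigma_1^2. \tag{1}
$$

A *column space approximation* with error $\mu$ is a matrix $\tilde A\in\mathbb R^{n\times \ell}$ with

$$
\|AA^T-\tilde A\tilde A^T\|\le\mu\sigma_1^2. \tag{2}
$$

Both algorithms below are from [1]. The statements for arbitrary sketches satisfying (1) or (2) are Theorems 4 and 5.

**Pointwise guarantees from row space approximations.**

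> **Algorithm 1.**
> *First pass:* compute a Frequent Directions sketch $\tilde A$ with $\ell$ rows.
> *SVD:* compute $\tilde\Sigma_k$ and $\tilde V_k$.
> *Second pass:* output
> $$\tilde L^k(i)=\|\tilde\Sigma_k^{-1}\tilde V_k^Ta_{(i)}\|_2^2,\qquad \tilde T^k(i)=\|a_{(i)}\|_2^2-\|\tilde V_k^Ta_{(i)}\|_2^2. \tag{3}$$

**Theorem 1.** *Let $A$ satisfy Assumptions 1 and 2, and let $0<\varepsilon\le1$. For even $\ell\ge1200\,k\kappa_k/(\varepsilon\Delta)$, Algorithm 1 satisfies, for every $i$,*

$$
|T^k(i)-\tilde T^k(i)|\le\varepsilon\|a_{(i)}\|_2^2,\qquad |L^k(i)-\tilde L^k(i)|\le\varepsilon k\,\frac{\|a_{(i)}\|_2^2}{\|A\|_F^2}.
$$

*It takes space $O(d\ell)$ and time $O(nd\ell)$.*

**Average-case guarantees from column space approximations.** Let $R\in\mathbb R^{d\times\ell}$ have 4-wise independent entries, each uniform on $\{\pm1/\sqrt\ell\}$.

> **Algorithm 2.**
> *First pass:* accumulate $\tilde A^T\tilde A=\sum_i(R^Ta_{(i)})(R^Ta_{(i)})^T$, where $\tilde A=AR$.
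> *SVD:* compute $\tilde\Sigma_k$ and $\tilde V_k$ from this $\ell\times\ell$ matrix.
> *Second pass:* output
> $$\tilde L^k(i)=\|\tilde\Sigma_k^{-1}\tilde V_k^TR^Ta_{(i)}\|_2^2,\qquad \tilde T^k(i)=\|a_{(i)}\|_2^2-\|\tilde V_k^TR^Ta_{(i)}\|_2^2. \tag{4}$$

**Theorem 2.** *Let $A$ satisfy Assumptions 1 and 2, and let $0<\varepsilon,\delta<1$. For $\ell\ge7200\,k^2/(\varepsilon^2\Delta^2\delta)$, with probability at least $1-\delta$ Algorithm 2 satisfies*

$$
\sum_{i=1}^n|T^k(i)-\tilde T^k(i)|\le\varepsilon\|A\|_F^2,\qquad \sum_{i=1}^n|L^k(i)-\tilde L^k(i)|\le\varepsilon\sum_{i=1}^nL^k(i).
$$

*It takes space $O(\ell^2+\log d)$ and time $O(nd\ell)$.*

Section 7.3 replaces $1/\delta$ by $O(\log^2(2/\delta))$, at the cost of a longer random seed.

## 4 Related Work

We know of no proof of these anomaly detection guarantees other than the one in [1]. The ingredients of ours are classical. The first step in the proof of Theorem 3 is the argument of Davis and Kahan [2] for their $\sin\Theta$ theorem, which we give in full. The second step, for the power $-1$, is a form of Wedin's decomposition of a difference of pseudoinverses [3]. The closest precedent is Hansen's relative operator norm bound for the truncated pseudoinverse [4]. Our contribution is to run one such argument for three powers and two norms, and to show that it replaces the whole perturbation analysis of [1].

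Later stability bounds for truncated pseudoinverses appear in De, Mossel and Neeman [5, Appendix B] and Gluch et al. [6, Section 5.2]. Tran, Vishnoi and Vu [7] treat rank-$k$ truncations by contour integration. For the power $1$ in operator norm their bound is sharper than ours, but the anomaly scores do not need that case.

The two facts we need about sketches are also known. Lemma 1 is due to Liberty [8]; see also [9]. Lemma 2 is the variance calculation of Alon, Matias and Szegedy [10], applied to matrix products as by Sarlós [11]. We include both proofs.

## 5 A Matrix Perturbation Bound

### 5.1 Preliminaries

Let $C$ and $D$ be positive semidefinite matrices of the same size, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$. Weyl's inequality states that $|\lambda_j-\nu_j|\le\|C-D\|$ for every $j$.

For orthonormal eigenvectors $u_j$ of $C$, define the *truncated power*

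$$
C_k^p=\sum_{j\le k}\lambda_j^p\,u_ju_j^T ,
$$

and define $D_k^p$ likewise. Thus $C_k^0$ projects onto the principal subspace, $C_k^1$ is the rank-$k$ truncation of $C$, and $C_k^{-1}$ is the pseudoinverse of that truncation.

Let $\|\cdot\|_\bullet$ be either the operator norm or the trace norm. In both cases $\|MN\|_\bullet$ is at most $\|M\|_\bullet\|N\|$ and at most $\|M\|\,\|N\|_\bullet$.

### 5.2 The Bound

**Theorem 3.** *Suppose that $g=\lambda_k-\lambda_{k+1}>0$ and $\|C-D\|\le\rho g$, where $\rho\le1/3$. Then for $p\in\{-1,0,1\}$,*

$$
\|C_k^p-D_k^p\|_\bullet\le6\rho\,\|C_k^p\|_\bullet .
$$

*For $p=0$, the constant $6$ can be replaced by $3$.*

*Proof.* By Weyl's inequality each eigenvalue moves by at most $g/3\le\lambda_k/3$. So $\nu_k>\nu_{k+1}$, which makes $D_k^p$ well defined, and

$$
\lambda_k-\nu_{k+1}\ge\tfrac23g,\qquad \nu_k-\lambda_{k+1}\ge\tfrac23g,\qquad \nu_j^p\le\tfrac32\lambda_j^p\quad(j\le k). \tag{5}
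$$

Write $E=C-D$, $P=C_k^0$, $Q=D_k^0$ and $\theta=\frac32\rho$.

*Step 1.* Let $X=P(I-Q)$. Since $C$ commutes with $P$ and $D$ commutes with $Q$,

$$
CX-XD=PE(I-Q).
$$

The columns of $X$ lie in the range of $P$, so $\|CX\|\ge\lambda_k\|X\|$. Its rows lie in the range of $I-Q$, so $\|XD\|\le\nu_{k+1}\|X\|$. By (5) we get $\frac23g\|X\|\le\rho g$, that is, $\|X\|\le\theta$. Exchanging $C$ with $D$ and transposing shows that $Y=(I-P)Q$ also has $\|Y\|\le\theta$.

*Step 2.* Let $F=C_k^p$ and $G=D_k^p$. Since $FP=F$ and $QG=G$,

$$
F-G=FX-YG+(FQ-PG). \tag{6}
$$

The last term can be computed exactly:

$$
FQ-PG=\begin{cases}0, & p=0,\\ PCQ-PDQ=F\cdot C_k^{-1}EQ, & p=1,\\ FDG-FCG=-F\cdot ED_k^{-1}, & p=-1.\end{cases}
$$

By (5), $\lambda_k$ and $\nu_k$ are at least $\frac23g$. So in each case this term is $F$ times a matrix of operator norm at most $\theta$. Also $\|G\|_\bullet\le\frac32\|F\|_\bullet$ by (5). Hence (6) gives

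$$
\|F-G\|_\bullet\le\big(\theta+\tfrac32\theta+\theta\big)\|F\|_\bullet\le6\rho\|F\|_\bullet .
$$

For $p=0$ the last term of (6) vanishes and $\|G\|_\bullet=\|F\|_\bullet$, so the factor is $2\theta=3\rho$. ∎

The rate is optimal up to the constant. Take $k=1$ and $C=\mathrm{diag}(1,1-g)$, and obtain $D$ by rotating the eigenvectors through an angle $\varphi$. Then $\|C-D\|=g\sin\varphi$, and $\|C_1^p-D_1^p\|=\sin\varphi$ for every $p$.

## 6 Pointwise Guarantees

**Theorem 4.** *Let $A$ be $(k,\Delta)$-separated, and let $\tilde A$ be any matrix satisfying (1) with $\rho=\mu/\Delta\le1/3$. Then the estimates (3) satisfy, for every $i$,*

$$
|T^k(i)-\tilde T^k(i)|\le3\rho\,\|a_{(i)}\|_2^2,\qquad |L^k(i)-\tilde L^k(i)|\le6\rho\,\frac{\|a_{(i)}\|_2^2}{\sigma_k^2}.
$$

*Proof.* Take $C=A^TA$ and $D=\tilde A^T\tilde A$, so that $\|C-D\|\le\rho\Delta\sigma_1^2\le\rho g$. The two errors are $|a_{(i)}^T(C_k^p-D_k^p)a_{(i)}|$ for $p=0$ and $p=-1$. Apply Theorem 3 in the operator norm, with $\|C_k^0\|=1$ and $\|C_k^{-1}\|=\sigma_k^{-2}$. ∎

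Frequent Directions keeps a buffer $B$ of $\ell=2h$ rows, initially zero, and writes each incoming row into a zero row. When the buffer is full, it computes the singular values $s_j$ and right singular vectors $w_j$ of $B$. It then replaces row $j$ by $\sqrt{\max(s_j^2-s_h^2,0)}\,w_j^T$, for each $j$. The final buffer is $\tilde A$.

**Lemma 1** ([8]). *This sketch satisfies (1) with $\mu=2\,\mathrm{sr}(A)/\ell$. It takes space $O(d\ell)$ and time $O(nd\ell)$.*

*Proof.* Each replacement subtracts from $B^TB$ the positive semidefinite matrix $\sum_j\min(s_j^2,s_h^2)\,w_jw_j^T$. Its top $h$ eigenvalues are equal, so its norm is at most its trace divided by $h$. These matrices sum to $A^TA-\tilde A^T\tilde A$, whose trace is at most $\|A\|_F^2$. The triangle inequality now gives (1). Each replacement costs $O(d\ell^2)$ and frees at least $h$ rows, which gives the time bound. ∎

*Proof of Theorem 1.* By Lemma 1, Theorem 4 applies with $\rho\le20k/(\ell\Delta)\le\varepsilon/(60\kappa_k)$. Then $3\rho\le\varepsilon$, and

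$$
\frac{6\rho}{\sigma_k^2}=\frac{6\rho\,\kappa_k\,\mathrm{sr}(A)}{\|A\|_F^2}\le\frac{\varepsilon k}{\|A\|_F^2}.
$$

The final SVD costs $O(d\ell^2)$, and the second pass costs $O(dk)$ per row. ∎

### 6.1 The Online Setting

The proof of Theorem 4 holds for any vector in place of $a_{(i)}$. It therefore also covers the online scores of [1], in which a new point is scored against the matrix of earlier points, whenever that matrix is separated.

## 7 Average-case Guarantees

For a column space approximation, define

$$
\tilde L^k(i)=\|\tilde U_k^Te_i\|_2^2,\qquad \tilde T^k(i)=\|a_{(i)}\|_2^2-\|\tilde\Sigma_k\tilde U_k^Te_i\|_2^2. \tag{7}
$$

Since $\tilde V_k^T\tilde A^Te_i=\tilde\Sigma_k\tilde U_k^Te_i$, these are the estimates (4) when $\tilde A=AR$, and the true scores when $\tilde A=A$.

### 7.1 Guarantees for Any Sketch

**Theorem 5.** *Let $A$ be $(k,\Delta)$-separated, and let $\tilde A$ be any matrix satisfying (2) with $\rho=\mu/\Delta\le1/3$. Then the estimates (7) satisfy*

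$$
\sum_i|T^k(i)-\tilde T^k(i)|\le6\rho\,\|A_k\|_F^2,\qquad \sum_i|L^k(i)-\tilde L^k(i)|\le3\rho\sum_iL^k(i).
$$

*Proof.* Take $C=AA^T$ and $D=\tilde A\tilde A^T$, so that again $\|C-D\|\le\rho g$. The two sums are $\sum_i|M_{ii}|$ for $M=C_k^p-D_k^p$, with $p=1$ and $p=0$. For a suitable diagonal sign matrix $S$,

$$
\sum_i|M_{ii}|=\mathrm{tr}(SM)\le\|M\|_* .
$$

Apply Theorem 3 in the trace norm, with $\|C_k^1\|_*=\|A_k\|_F^2$ and $\|C_k^0\|_*=k=\sum_iL^k(i)$. ∎

### 7.2 Guarantees for Random Projections

**Lemma 2** ([10, 11]). *The matrix $N=ARR^TA^T-AA^T$ satisfies $\mathbb E\|N\|_F^2\le2\|A\|_F^4/\ell$.*

*Proof.* The diagonal entries of $RR^T$ equal $1$. Writing $z_{st}=(RR^T)_{st}$, we therefore have

$$
N=\sum_{s<t}z_{st}\big(a^{(s)}a^{(t)T}+a^{(t)}a^{(s)T}\big).
$$

By 4-wise independence, the $z_{st}$ with $s<t$ are uncorrelated, with mean $0$ and variance $1/\ell$. Hence

$$
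\mathbb E\|N\|_F^2\le\frac4\ell\sum_{s<t}\|a^{(s)}\|_2^2\,\|a^{(t)}\|_2^2\le\frac2\ell\|A\|_F^4. \qquad ∎
$$

*Proof of Theorem 2.* Set $\mu=\varepsilon\Delta/6$. Since $\|N\|\le\|N\|_F$, Lemma 2 and Markov's inequality show that (2) fails with probability at most $2\,\mathrm{sr}(A)^2/(\ell\mu^2)\le\delta$. When (2) holds, Theorem 5 gives both bounds.

To generate $R$, index its entries by distinct elements of a field of characteristic $2$ and size $O(d\ell)$. Take each sign from one bit of the value of a uniformly random polynomial of degree at most $3$. This needs $O(\log d)$ stored bits and $O(1)$ field operations per entry. The remaining space is $O(\ell^2)$, and the time is $O(nd\ell+n\ell^2+\ell^3)=O(nd\ell)$. ∎

The linear rate is what makes a variance bound sufficient. For $\mathrm{sr}(A)=\Theta(k)$, the analysis in [1] needs $\mu$ of order $\varepsilon^3/k$, for which Lemma 2 would require $\ell$ of order $k^4$.

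### 7.3 Higher Confidence and Other Sketches

**A longer seed.** Bonami's inequality [12] states that $(\mathbb E|f|^q)^{1/q}\le(q-1)(\mathbb Ef^2)^{1/2}$ for every $q\ge2$ and every polynomial $f$ of degree at most $2$ in independent uniform signs. For even $q$, both sides are unchanged if the signs are only $2q$-wise independent.

Apply it to each entry of $N$. The triangle inequality in $L^{q/2}$ gives $(\mathbb E\|N\|_F^q)^{2/q}\le q^2\,\mathbb E\|N\|_F^2$. So (2) fails with probability at most

$$
\left(\frac{2q^2\,\mathrm{sr}(A)^2}{\ell\mu^2}\right)^{q/2}.
$$

With $q=2\lceil\log_2(1/\delta)\rceil$, the error bounds of Theorem 2 hold with probability $1-\delta$ for $\ell=O(k^2q^2/(\varepsilon^2\Delta^2))$. The seed has $O(q\log d)$ bits. For $\delta=1/\mathrm{poly}(k)$, this gives the space bound $O(\ell^2+\log d\log k)$ stated in [1]. The time is $O(nd\ell)$ if, as there, access to an entry of $R$ counts as one step.

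**Other sketches.** Theorems 4 and 5 are deterministic, so they apply to every sampling or projection scheme considered in [1]. For example, Cohen, Nelson and Woodruff [13] prove that fully independent signs give (2) with probability $1-\delta$ for $\ell=O((\mathrm{sr}(A)+\log(1/\delta))/\mu^2)$. With that sketch, the error bounds of Theorem 2 hold already for $\ell=O((k+\log(1/\delta))/(\varepsilon^2\Delta^2))$.

## 8 Conclusion

A sketch with error $\mu$ changes the truncated powers $-1$, $0$ and $1$ of a Gram matrix by a relative amount $O(\mu/\Delta)$. The pointwise and average-case guarantees for anomaly scores are this one fact, read in two norms.

## A Comparison of Parameter Ranges

This appendix is not needed for Theorems 1–5. It checks that they imply the quantitative statements in Sections 6–8 of the arXiv version of [1]. Write $r=\mathrm{sr}(A)$, $\kappa=\kappa_k$ and $\rho=\mu/\Delta$. In each case we find $\rho\le1/3$, so our theorems apply.

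**Pointwise projection distance.** The hypothesis in [1] is $\mu=\varepsilon^2\Delta$ with $\varepsilon<1/3$. Then $3\rho=3\varepsilon^2\le\varepsilon$, and Theorem 4 bounds the error by $\varepsilon\|a_{(i)}\|_2^2$.

**Pointwise leverage score.** The hypotheses are $\mu=\varepsilon^3k^2/(10^3r^3\kappa^4)$ and $x:=\varepsilon/(r\kappa)\le\min(\kappa\Delta,1/k)$. Then

$$
\rho=\frac{x}{\kappa\Delta}\cdot\frac{(xk)^2}{10^3}\le\frac{xk}{10^3}\le10^{-3}.
$$

So $6\rho\kappa r\le\varepsilon k$, and Theorem 4 bounds the error by $\varepsilon k\|a_{(i)}\|_2^2/\|A\|_F^2$.

**Average leverage score.** The hypothesis is $\mu=\varepsilon^2\Delta/16$ with $\varepsilon<1$. Then $3\rho\le\varepsilon$, and Theorem 5 bounds the total error by $\varepsilon\sum_iL^k(i)$.

**Average projection distance.** The hypotheses are $\mu=\varepsilon^3r^3/(125k^4)$ and $x:=\varepsilon r/k\le\min(k\Delta,1)$. Then $\rho=x^3/(125k\Delta)\le x/125$. Theorem 5 bounds the total error by $6\rho k\sigma_1^2\le\varepsilon\|A\|_F^2$.

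**Projectors.** For $\rho\le1/6$, Theorem 3 gives $\|U_kU_k^T-\tilde U_k\tilde U_k^T\|\le3\rho\le2\sqrt\rho$.

**Weighted projectors.** Let $K=k$ if $p=1$, and $K=k\kappa$ if $p=-1$. The two perturbation theorems of [1] assume (2) with $\mu\le\min(\Delta^3K^2,1/(20K))$, and assert that

$$
\|U_k\Sigma_k^{2p}U_k^T-\tilde U_k\Sigma_k^{2p}\tilde U_k^T\|\le8(\mu K)^{1/3}\,\|\Sigma_k^{2p}\|.
$$

The hypothesis gives $\rho\le(\mu K)^{2/3}<1/3$. Take $C=AA^T$ and $D=\tilde A\tilde A^T$. The first matrix on the left is $C_k^p$. By Weyl's inequality and (5), the second differs from $D_k^p$ in norm by

$$
\max_{j\le k}|\lambda_j^p-\nu_j^p|\le\tfrac32\rho\,\|C_k^p\|.
$$

Theorem 3 therefore bounds the left side by $\frac{15}2\rho\,\|\Sigma_k^{2p}\|$, which is at most the right side.
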